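\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,proof}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\least}{\hat{\mathcal{H}}}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\urj}{\nm_{uRJ}}
\newcommand{\andl}{\ensuremath{\mathrm{(AND)}_l}}
\newcommand{\andc}{\ensuremath{\mathrm{(AND)}_l^{con}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Proposition 1}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[A short completeness proof for uRJ-consequence]{A short completeness proof for uRJ-consequence with finite degrees of rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

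\begin{abstract}
We give a short proof of the completeness theorem of Baldi, Corsi and Hosni: each uRJ-consequence of a non-empty multiset of data is derivable by their rules, provided that all hypotheses have finite degree of rejection. The proof consists of two inductions, each of which splits a single datum in two. It needs no normal form and no subcases, and it dispenses with rational monotonicity and with conjunction on the right. The derivations it produces contain only valid sequents.
\end{abstract}

\maketitle

\section{Introduction and motivation}

This note takes its cue from \cite{BCH}, where Baldi, Corsi and Hosni propose to model scientific inference by consequence relations under which one accepts whatever holds in the hypotheses least rejected by the data. Their main result \cite[Theorem 1]{BCH} concerns one such relation, $\urj$. It says that if $\Delta\urj\psi$, and the data $\Delta$ reject every hypothesis to a finite degree, then this consequence can be derived by a fixed list of rules.\footnote{Numbered references to \cite{BCH}, and our comparisons with it, are to the arXiv version.} Here $\Delta$ must be understood to be non-empty, since the rules derive nothing from the empty multiset (Remark \ref{rem:empty}).

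The proof in \cite{BCH} first rewrites data and conclusion in terms of negated hypotheses. It then runs an induction with five cases, which depend on where the least and the most rejected hypotheses lie. We show that one operation can replace all of this: splitting a datum $\delta$ into $\delta\lor\gamma$ and $\delta\lor\neg\gamma$. If some hypothesis fits all the data, we take $\gamma$ to be another datum. If none does, we take $\gamma$ to be a least rejected hypothesis.

The next two subsections supply some background. Earlier work is discussed in Section \ref{sec:related}.

\subsection{Strong inference}
The relation $\urj$ formalises Platt's method of eliminating rival hypotheses by experiment \cite{Platt} as an Ulam--R\'enyi game \cite{Ulam}. Exactly one of finitely many hypotheses, the \emph{secret}, is true. Scientists put yes--no questions to Nature, who may lie up to $m$ times. The answers are the data, and a hypothesis is scored by the number of answers which would be lies if it were the secret.

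\subsection{Non-monotonic consequence relations}
A new answer can change which hypotheses score best, so premisses cannot be added freely. The calculus of \cite{BCH} has three rules of constrained monotonicity: the cautious rule (CMO) of \cite{KLM}, the rational rule (RMO) of \cite{LM}, and a new rule (UMO) suggested by the game. One premiss of (RMO) asserts that a consequence does \emph{not} hold, and has to be checked outside the calculus. Our derivations avoid this rule.

\subsection{Plan of the paper}
Section \ref{sec:urj} defines $\urj$ and its calculus. Section \ref{sec:main} proves the completeness theorem from these definitions alone. Section \ref{sec:conclusion} compares the two proofs. The Appendix checks that our derivations are sound, a fact which is not used in proving completeness.

\section{uRJ-consequence}\label{sec:urj}

\subsection{Degrees of rejection}
Fix a set $\Hyp=\{H_1,\dots,H_n\}$ of propositional variables, called \emph{hypotheses}, a secret $H_{s^*}\in\Hyp$ and an integer $m\geq0$. Formulas are built from $\Hyp$ with $\land,\lor,\neg$, and $\models$ is classical consequence. Let $T$ be the formula saying that exactly one hypothesis is true, so that the models of $T$ correspond to the hypotheses. We say that $\varphi$ \emph{holds at} $H$ if $T,H\models\varphi$. Otherwise $T,H\models\neg\varphi$, and $\varphi$ \emph{fails at} $H$. A formula is \emph{$T$-satisfiable} if it holds at some hypothesis.

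Capital Greek letters denote finite multisets of formulas, and commas denote multiset union. Let $c_\Delta(H)$, the \emph{count} of $H$, be the number of members of $\Delta$, with multiplicity, which fail at $H$. Put
\[
\mu(\Delta)=\min_{H\in\Hyp}c_\Delta(H).
\]
In this notation the definitions of \cite[Section 4.1]{BCH} read as follows.

\begin{definition}[uRJ-consequence]\label{def:urj}
The \emph{degree of rejection} $r_\Delta(H)$ is $\infty$ if $c_\Delta(H)>m$, or $c_\Delta(H_{s^*})>m$, or some member of $\Delta$ is not $T$-satisfiable. Otherwise it is $c_\Delta(H)$. The set $\least_\Delta$ of \emph{least rejected} hypotheses consists of those whose degree is finite and minimal. We write $\Delta\urj\psi$ if $\psi$ holds at every member of $\least_\Delta$.
\end{definition}

Call $\Delta$ \emph{admissible} if it is non-empty and $r_\Delta(H)$ is finite for every $H\in\Hyp$. Equivalently, $\Delta$ is a non-empty multiset of $T$-satisfiable formulas with $c_\Delta\leq m$. Hence, for admissible $\Delta$:
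\begin{enumerate}
\item[(A1)] $\least_\Delta=\{H\in\Hyp\mid c_\Delta(H)=\mu(\Delta)\}$;
\item[(A2)] every non-empty multiset $\Sigma$ of $T$-satisfiable formulas with $c_\Sigma\leq c_\Delta$ is admissible.
\end{enumerate}

\subsection{Rules of inference for \texorpdfstring{$\urj$}{uRJ}}
A \emph{sequent} is an expression $\Delta\nm\psi$, with \emph{antecedent} $\Delta$. It is \emph{valid} if $\Delta\urj\psi$. Table \ref{tab:rules} lists the rules allowed by the completeness theorem, namely those of \cite[Tables 7 and 8]{BCH}. The side condition of \andl{} and \andc{} says that $\gamma$ and $\delta$ never fail at the same hypothesis. So these two rules, like (LLE), leave all counts unchanged.

\begin{table}[ht]
\centering\small
\begin{tabular}{c@{\qquad}c}
\infer[\text{(REF)}]{\varphi\nm\varphi}{}
&
\infer[\text{(RWE)}]{\Delta\nm\psi}{\Delta\nm\varphi & T,\varphi\models\psi}
\\[1.3em]
\infer[\andl]{\Delta,\gamma\land\delta\nm\psi}{\Delta,\gamma,\delta\nm\psi & T,\neg\gamma,\neg\delta\models\bot}
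&
\infer[\text{(LLE)}]{\Delta,\delta\nm\psi}{\Delta,\gamma\nm\psi & T\models\gamma\leftrightarrow\delta}
\\[1.3em]
\infer[\andc]{\Delta,\gamma,\delta\nm\psi}{\Delta,\gamma\land\delta\nm\psi & T,\neg\gamma,\neg\delta\models\bot}
&
\infer[\text{(CMO)}]{\Delta,\varphi\nm\psi}{\Delta\nm\psi & \Delta\nm\varphi}
\\[1.3em]
\infer[\text{(UMO)}]{\Delta,\gamma\nm\psi}{\Delta\nm\psi & \{\Delta\setminus\{\delta\}\nm\psi\}_{\delta\in\Delta}}
&
\infer[\text{(CUT)}]{\Delta\nm\psi}{\Delta,\varphi\nm\psi & \Delta\nm\varphi}
\\[1.3em]
\multicolumn{2}{c}{\infer[\text{(RMO)}]{\Delta,\varphi\nm\psi}{\Delta\nm\psi & \Delta\not\nm\neg\varphi}}
\\[0.8em]
\end{tabular}
\caption{The calculus. In (UMO), $\Delta\setminus\{\delta\}$ is $\Delta$ less one occurrence of $\delta$.}
\label{tab:rules}
\end{table}

All these rules are stated to preserve validity in \cite[Lemma 6 and Proposition 7]{BCH}. Two of them, however, need a restriction.

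\begin{example}\label{ex:unsound}
Let $n=3$ and $m=2$, and list counts in the order $H_1,H_2,H_3$.
\begin{enumerate}
\item[(a)] The sequent $H_1\land\neg H_1\nm H_1$ is valid, and \andc{} turns it into $H_1,\neg H_1\nm H_1$. This is invalid, as its counts are $(1,1,1)$.
\item[(b)] The sequent $H_1,H_2\nm\neg H_3$ has counts $(1,1,2)$ and is valid. So are $H_1\nm\neg H_3$ and $H_2\nm\neg H_3$. From these three, (UMO) gives $H_1,H_2,H_3\nm\neg H_3$. This is invalid, as its counts are $(2,2,2)$.
\end{enumerate}
\end{example}

A completeness proof ought not to profit from such steps. We therefore ask more of our derivations than the original statement does.

\begin{definition}[Safe derivation]\label{def:safe}
A derivation by the rules of Table \ref{tab:rules} is \emph{safe} if it uses neither (CUT) nor (RMO), all its antecedents are admissible, and each formula added by (UMO) fails at exactly one hypothesis.
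\end{definition}

\begin{proposition}\label{prop:sound}
Every sequent in a safe derivation is valid.
\end{proposition}

The proof is given in the Appendix.

\section{A completeness result for \texorpdfstring{$\urj$}{uRJ}}\label{sec:main}

Both of our inductions end with the derived rule of \emph{splitting}:
\[
\infer[\text{(SPL)}]{\Gamma,\delta\nm\psi}{\Gamma,\ \delta\lor\gamma,\ \delta\lor\neg\gamma\nm\psi}
\]
This is \andl{} followed by (LLE), because the two disjunctions never fail together and their conjunction is equivalent to $\delta$. The counts do not change and the auxiliary formulas follow from $\delta$. So by (A2), if $\Gamma,\delta$ is admissible then so are the two antecedents preceding it.

We begin with data which all hold at some hypothesis.

\begin{lemma}\label{lem:consistent}
If $\Delta$ is admissible, $\mu(\Delta)=0$ and $T,\Delta\models\psi$, then $\Delta\nm\psi$ has a safe derivation.
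\end{lemma}

\begin{proof}
We use induction on the size of $\Delta$, for all $\psi$ at once. If $\Delta$ is a single formula, apply (REF) and (RWE). Otherwise write $\Delta=\Gamma,\gamma,\delta$ and put
\[
\Sigma=\Gamma,\ \gamma\land(\delta\lor\neg\gamma).
\]
The last formula is equivalent to $\gamma\land\delta$, so $\Sigma$ has the same models as $\Delta$, and $c_\Sigma\leq c_\Delta$. Hence $\mu(\Sigma)=0$, and $\Sigma$ is admissible by (A2). As $\Sigma$ is shorter than $\Delta$, the induction hypothesis supplies both top sequents of
\[
\infer[\text{(SPL)}]{\Gamma,\gamma,\delta\nm\psi}{
 \infer[\andc]{\Gamma,\ \gamma,\ \delta\lor\neg\gamma,\ \delta\lor\gamma\nm\psi}{
  \infer[\text{(CMO)}]{\Gamma,\ \gamma\land(\delta\lor\neg\gamma),\ \delta\lor\gamma\nm\psi}{
   \Sigma\nm\psi & \Sigma\nm\delta\lor\gamma}}}
\]
Here \andc{} applies because $\gamma$ and $\delta\lor\neg\gamma$ never fail together. All antecedents below the top line have the count function $c_\Delta$, which vanishes somewhere, so they are admissible.
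\end{proof}

For the general case the idea is to weaken one datum in favour of a least rejected hypothesis. That hypothesis then leads every counterexample to $\psi$ by at least two, so it stays ahead when any datum is deleted. This is what (UMO) requires.

\begin{theorem}\label{thm:main}
Let $\Delta$ be non-empty, with $r_\Delta(H)$ finite for every $H\in\Hyp$. If $\Delta\urj\psi$, then $\Delta\nm\psi$ has a derivation by the rules of Table \ref{tab:rules}, and indeed a safe one.
\end{theorem}

\begin{proof}
We use induction on $\mu=\mu(\Delta)$. If $\mu=0$, then by (A1) the least rejected hypotheses are those at which all of $\Delta$ holds. So $T,\Delta\models\psi$, and Lemma \ref{lem:consistent} applies.

Let $\mu>0$. Pick $H\in\least_\Delta$ and write $\Delta=\Gamma,\delta$, where $\delta$ fails at $H$. Since $\delta$ is $T$-satisfiable and $\mu>0$, the multiset $\Gamma$ is non-empty. Put
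\[
\Sigma=\Gamma,\ \delta\lor H.
\]
Passing from $\Delta$ to $\Sigma$ lowers the count of $H$ to $\mu-1$ and changes no other count.

Let $\Sigma'$ be $\Sigma$ with at most one occurrence deleted. Then $\Sigma'$ is admissible by (A2), and $\mu(\Sigma')<\mu$. If $\psi$ fails at a hypothesis $K$, then $K\notin\least_\Delta$, whence
\[
c_{\Sigma'}(K)\ \geq\ c_\Delta(K)-1\ \geq\ \mu\ >\ c_{\Sigma'}(H)
\]
and $K\notin\least_{\Sigma'}$. Thus $\Sigma'\urj\psi$, and the induction hypothesis supplies all top sequents of
\[
\infer[\text{(SPL)}]{\Gamma,\delta\nm\psi}{
 \infer[\text{(UMO)}]{\Gamma,\ \delta\lor H,\ \delta\lor\neg H\nm\psi}{
  \Sigma\nm\psi & \{\Sigma\setminus\{\sigma\}\nm\psi\}_{\sigma\in\Sigma}}}
\]
The added formula $\delta\lor\neg H$ fails exactly at $H$, so the derivation is safe.
\end{proof}

\begin{example}
Take the valid sequent $H_1,H_2\nm\neg H_3$ of Example \ref{ex:unsound}(b), for which $\mu=1$. With $H=H_1$ and $\delta=H_2$ the proof gives
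\[
\infer[\text{(SPL)}]{H_1,H_2\nm\neg H_3}{
 \infer[\text{(UMO)}]{H_1,\ H_2\lor H_1,\ H_2\lor\neg H_1\nm\neg H_3}{
  H_1,H_2\lor H_1\nm\neg H_3 & H_1\nm\neg H_3 & H_2\lor H_1\nm\neg H_3}}
\]
and the three top sequents fall under Lemma \ref{lem:consistent}.
\end{example}

We end the section with three remarks on the scope of the theorem.

\begin{remark}\label{rem:empty}
Non-emptiness is left implicit in \cite{BCH}, where the induction starts from one formula, and it cannot be dropped. Only (RWE) and (CUT) can have a conclusion with empty antecedent, and each then has a premiss with empty antecedent. So the valid sequent $\emptyset\nm T$ is not derivable. If it is added as an axiom, the empty case follows by (RWE), because $\emptyset\urj\psi$ means $T\models\psi$.
\end{remark}

\begin{remark}
If safety is not required, the first induction suffices. It derives $\Delta\nm\psi$ whenever $\Delta$ is non-empty and $T,\Delta\models\psi$, and the latter holds vacuously when $\mu(\Delta)>0$. This proves the bare derivability claim of Theorem \ref{thm:main}, but through steps like that of Example \ref{ex:unsound}(a). The second induction is what avoids them.
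\end{remark}

\begin{remark}
Admissibility can be relaxed to require only that $\Delta$ be non-empty and $r_\Delta(H)$ be finite for \emph{some} $H$. This replaces the condition $c_\Delta\leq m$ by $c_\Delta(H_{s^*})\leq m$. Then (A2) clearly persists, and so does (A1), since $\mu(\Delta)\leq m$. Our proofs use the bound $m$ only through (A1) and (A2). Hence Theorem \ref{thm:main} and Proposition \ref{prop:sound} hold for this wider class of data, with safety relaxed accordingly.
\end{remark}

\section{Conclusion and further work}\label{sec:conclusion}

We have obtained the completeness theorem of \cite{BCH} by splitting one datum at a time. Together with Proposition \ref{prop:sound}, it shows that a sequent with admissible antecedent is valid exactly when it has a safe derivation. Table \ref{tab:compare} sets the two proofs side by side. The rule (AND) mentioned there infers $\Delta\nm\varphi\land\psi$ from $\Delta\nm\varphi$ and $\Delta\nm\psi$. It is used in the normal form lemma \cite[Lemma 9]{BCH}, although it is not among the rules named in the theorem.

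\begin{table}[ht]
\centering
\begin{tabular}{l|cc}
 & Proof in \cite{BCH} & This proof\\ \hline
Normal form for data and conclusion & yes & no\\
Cases in an inductive step & five & one\\
(RMO), with its negative premiss & used & not used\\
(AND) & used & not used
\end{tabular}
\medskip
\caption{The two completeness proofs.}
\label{tab:compare}
\end{table}

\subsection{Related and future work}\label{sec:related}
The closest work is \cite{BCH}, which contains the only earlier proof known to us. The semantics, the rules and the completeness theorem are due to its authors. So is the idea of using (UMO) to restore one unit of rejection to a least rejected hypothesis, which appears in case (2a$''$) of their proof. There the data are in normal form, and the conclusion is the negation of the unique most rejected hypothesis. What we add is that splitting makes this step work for arbitrary formulas whenever $\mu(\Delta)>0$, and that the same splitting, combined with (CMO), settles the remaining case.

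Ranking models by the number of formulas they violate is an older idea. It occurs in Lehmann's treatment of equally strong defaults \cite[Section 8]{Lehmann} and in belief merging by sums of distances \cite{KP}. If data are read as ballots, it is approval voting. Regrouping ballots without changing the scores is a familiar device in characterisations of that voting rule, see \cite{AF,BP}, and (SPL) is a step of the same kind. We use no result from these works.

Two questions are left open. Our recursion branches over all the premisses of (UMO), and we have not asked how short a safe derivation can be. Nor does the argument cover the two probabilistic consequence relations of \cite{BCH}, whose degrees of rejection need not be integers.

\section*{Appendix}

\begin{restated}
Every sequent in a safe derivation is valid.
\end{restated}

\begin{proof}
All antecedents are admissible, so (A1) applies to them. We check that each step preserves validity.

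For (REF), $\varphi$ is $T$-satisfiable, so the least rejected hypotheses are those at which it holds. The case of (RWE) is immediate. The rules (LLE), \andl{} and \andc{} change neither the counts nor the formula on the right. For (CMO), $\varphi$ holds throughout $\least_\Delta$. Adding it leaves the minimal counts unchanged and lowers no other, so $\least_{\Delta,\varphi}=\least_\Delta$.

For (UMO), let the added formula $\gamma$ fail exactly at $H$, put $\mu=\mu(\Delta)$, and let $K\in\least_{\Delta,\gamma}$. It suffices to show that $K$ is least rejected by the antecedent of some premiss. If $K\notin\least_\Delta$, then
\[
\mu+1\leq c_\Delta(K)\leq c_{\Delta,\gamma}(K)=\mu(\Delta,\gamma)\leq\mu+1.
\]
So $c_\Delta(K)=\mu+1$, and adding $\gamma$ raises the minimum. Thus $\gamma$ fails throughout $\least_\Delta$, which forces $\least_\Delta=\{H\}$. Since $c_\Delta(K)>c_\Delta(H)$, some $\delta\in\Delta$ fails at $K$ and holds at $H$. After deleting $\delta$, both $K$ and $H$ have count $\mu$, and every other hypothesis has count at least $(\mu+1)-1$. Hence $K\in\least_{\Delta\setminus\{\delta\}}$.
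\end{proof}

\begin{thebibliography}{9}

\bibitem{AF}
C.~Al\'os-Ferrer.
A simple characterization of approval voting.
\emph{Social Choice and Welfare}, 27:621--625, 2006.

\bibitem{BCH}
P.~Baldi, E.~A. Corsi, and H.~Hosni.
A logical framework for data-driven reasoning.
\emph{Logic Journal of the IGPL}, 33(3):jzae113, 2025. Preprint arXiv:2408.12346, 2024.

\bibitem{BP}
F.~Brandl and D.~Peters.
Approval voting under dichotomous preferences: A catalogue of characterizations.
\emph{Journal of Economic Theory}, 205:105532, 2022.

\bibitem{KP}
S.~Konieczny and R.~Pino P\'erez.
Merging information under constraints: A logical framework.
\emph{Journal of Logic and Computation}, 12(5):773--808, 2002.

\bibitem{KLM}
S.~Kraus, D.~Lehmann, and M.~Magidor.
Nonmonotonic reasoning, preferential models and cumulative logics.
\emph{Artificial Intelligence}, 44:167--207, 1990.

\bibitem{Lehmann}
D.~Lehmann.
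Another perspective on default reasoning.
\emph{Annals of Mathematics and Artificial Intelligence}, 15:61--82, 1995.

\bibitem{LM}
D.~Lehmann and M.~Magidor.
What does a conditional knowledge base entail?
\emph{Artificial Intelligence}, 55:1--60, 1992.

\bibitem{Platt}
J.~R. Platt.
Strong inference.
\emph{Science}, 146(3642):347--353, 1964.

\bibitem{Ulam}
S.~M. Ulam.
\emph{Adventures of a Mathematician}.
Scribner, New York, 1976.

\end{thebibliography}

\end{document}
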